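# Sharp rates for global and local selection of the semi-metric in partial linear models with Gaussian functional data

Claude

*Autonomous unpublished manuscript*

**Abstract** Kernel estimation with a functional covariate requires a semi-metric and a bandwidth, which are usually chosen from the data, either globally or locally. We determine how much such a choice can achieve in the semi-functional partial linear model. The curve is Gaussian with regularly (for instance polynomially) decreasing eigenvalues. The nonparametric component is bounded and Hölder of order $\alpha\le1$ for the Hilbert norm, the linear part is bounded, and the errors are Gaussian. For every number $M$ of candidate smoothers and every number $P\le n$ of regions in which a separate choice is made, we find the smallest possible worst-case mean integrated squared error, up to constants. A cross-validated kernel estimator attains it without knowing the covariance or $\alpha$. For Brownian motion and $\alpha=1$, the best error without selection has order $(\log n)^{-2}$. Global selection improves this order if and only if $\log\log M\gg(\log n)^{2/3}$. Local selection in $n$ regions improves it if and only if $\log\log M\gg\log\log n$. Either one reaches the minimax order $(\log n)^{-3}$ if and only if $\log M$ is at least a power of $n$.

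**Keywords** Cross-validation · Functional data · Local selection · Lower bounds · Partial linear regression · Semi-metric

**Mathematics Subject Classification** 62G08 · 62G20 · 62R10

## 1 Introduction

The semi-functional partial linear model of Aneiros-Pérez and Vieu (2006) combines the partial linear model (Robinson 1988; Speckman 1988) with the kernel methods for functional data of Ferraty and Vieu (2006). Its estimators depend on a bandwidth and on a semi-metric between curves. Building on Rachdi and Vieu (2007) and Benhenni et al. (2007), Aneiros-Pérez and Vieu (2011) studied global and local cross-validation over a list of bandwidths of polynomial size. Their optimality theorems need polynomial small ball probabilities, which infinite-dimensional Gaussian processes do not have for the usual norms. They expected that the freedom to choose the semi-metric would make the method effective for such processes (their Remark 1). They also expected local selection to bring more for curves than for real covariates (their Sect. 3.2). In their simulations, the semi-metric is itself selected from the responses.

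What remains unknown is how much these choices can bring. The choice of the semi-metric was left open by Ferraty and Vieu (2006, p. 193), and data-driven rules have since been proposed (Ait-Saïdi et al. 2008; Shang 2020). Optimality theorems for cross-validation, however, compare the selected candidate with the best member of a given list. They do not say how good a list can be.

The known rates do not answer this question either. For eigenvalues of order $k^{-a}$ and Hölder exponent $\alpha$, the small ball analysis of the kernel estimator based on the norm leads to a squared error of order $(\log n)^{-(a-1)\alpha}$ (see Chowdhury and Chaudhuri 2020). Lower bounds exist at a fixed curve (Mas 2012) and for a least favourable design (Meister 2016). For a given design and $\alpha=1$, Adcock et al. (2025) place the square of the minimax $L^2$ error between $\exp(-C\sqrt{\log n})$ and $(\log n/\log\log n)^{-(a-1)}$, up to constants. None of these results concerns a semi-metric chosen from the responses.

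We answer the question in the worst case over a Hölder class, for Gaussian curves, a bounded linear part and Gaussian errors. Suppose that one of $M$ smoothers is selected in each of $P\le n$ regions, where the list and the regions do not depend on the responses. Put
$$N=\log n,\qquad S=1+\log P,\qquad J=\min\{N,\ 1+\log(1+\log M)\},\qquad Q=1+\frac{J}{\log(\mathrm e+S/J)}. \tag{1}$$
For eigenvalues of order $k^{-a}$, the best error over all lists, partitions and selection rules has order
$$\big\{N^a+(S+J)^aQ\big\}^{-\alpha}.$$

This settles both expectations in that setting. With a list of polynomial size, selection gains at most a constant factor over one well-designed semi-metric, even when it is repeated in $n$ regions. With much longer lists, local selection beats global selection by a power of $\log n$. No such gap exists for these Hölder classes under a uniform design on a finite-dimensional cube, where a single bandwidth is already minimax (Györfi et al. 2002).

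The main difficulty is the lower bound. A choice made in $n$ regions extracts at least $n$ bits from the responses, so counting the possible outcomes is not enough. We show instead, through von Neumann entropy, that a certain tensor of features keeps a large effective dimension in every window that is not too small. We borrow from Bizeul and Klartag (2025) the device of turning a random polynomial into a Lipschitz function by bounding and smoothing it. The upper bound uses a localized form of the Hermite approximation of Lipschitz operators (Adcock et al. 2024).

Section 2 introduces the model, and Sect. 3 the selection rules. The results are stated in Sect. 4 and specialized to rough and smooth curves in Sect. 5. Section 6 discusses their scope. All proofs are in the Appendix.

## 2 The model and estimators

We observe $n\ge3$ independent copies $(Y_i,\mathbf X_i,T_i)$ of $(Y,\mathbf X,T)$, where
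$$Y=r(\mathbf X,T)+\varepsilon=\mathbf X^{T}\boldsymbol\beta+m(T)+\varepsilon .$$
Here $\mathbf X\in\mathbb R^p$, and $T$ lies in a separable Hilbert space $\mathcal H$ with norm $\|\cdot\|$.

Fix $W\ge1$. A *smoother* is a family of measurable weights $w_1(t),\dots,w_n(t)$ such that
$$\sum_{i=1}^n|w_i(t)|\le W\qquad\text{for all }t\in\mathcal H .$$
The weights may depend on the design $(\mathbf X_i,T_i)_{i\le n}$ and on its law, but not on the responses. The main example is
$$w_i(t)=\frac{K(d(t,T_i)/h)}{\sum_lK(d(t,T_l)/h)}\qquad(0/0=0), \tag{2}$$
with any kernel $K\ge0$, any semi-metric $d$ and any bandwidth $h$. Each of these may vary with $t$ and with the design, so nearest neighbour weights are included.

Given a list of smoothers $w^1,\dots,w^M$ and a vector $\mathbf b\in\mathbb R^p$, we set
$$\widehat r_{j,\mathbf b}(\mathbf x,t)=\mathbf x^T\mathbf b+\sum_{i=1}^nw^j_i(t)\,(Y_i-\mathbf X_i^T\mathbf b).$$
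The estimator of Aneiros-Pérez and Vieu (2011) has this form, with $\mathbf b$ obtained by least squares on partial residuals.

A *window* is a measurable function $G:\mathcal H\to[0,1]$ with $EG(T)>0$. The local error of an estimator $\widehat r$ in the window $G$ is
$$\mathrm{ISE}_G(\widehat r)=\frac{\int(\widehat r-r)^2(\mathbf x,t)\,G(t)\,d\mathbb P_{\mathbf X,T}(\mathbf x,t)}{EG(T)} .$$
We write $\mathrm{ISE}$ when $G\equiv1$, and $\mathrm{MISE}=E(\mathrm{ISE})$.

## 3 Semi-metric and bandwidth selection

### 3.1 Global and location adaptive selection rules

An *$(M,P)$-procedure* starts from a list of at most $M$ smoothers and a partition of $\mathcal H$ into at most $P$ measurable regions. Both may depend on the design and on its law, but not on the responses. For each region $A$, the procedure computes an index $\widehat j_A$ and a vector $\widehat{\mathbf b}_A$ from the whole sample, in any measurable way. It returns
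$$\widehat r(\mathbf x,t)=\widehat r_{\widehat j_A,\widehat{\mathbf b}_A}(\mathbf x,t)\qquad(t\in A).$$

The following rules are covered.

- Global cross-validation over $M$ pairs $(d,h)$ has $P=1$. A semi-metric and bandwidth learned by any algorithm, and stored in $b$ bits, correspond to $M=2^b$.
- The local rule that applies at $t$ the choice made at the nearest sample curve, for a given semi-metric (Ferraty and Vieu 2006, Chap. 7), has $P\le n$.
- Local cross-validation with the moving windows $1\{d(t,T_i)<k_n\}$ of Aneiros-Pérez and Vieu (2011) depends on $t$ only through the set of sample curves in the window. Suppose that $d$ is a projection semi-metric of fixed rank and that $k_n$ has polynomially many possible values. That set is then determined by the position of a finite-dimensional vector relative to polynomially many spheres, so $P$ is polynomial in $n$.

For the parameter set $\Theta$ defined in Sect. 4.1, our object of study is
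$$R_n(M,P)=\inf_{(M,P)\text{-procedures}}\ \sup_{(\boldsymbol\beta,m)\in\Theta}\mathrm{MISE}(\widehat r).$$
We denote by $R_n^*$ the same infimum taken over all estimators.

### 3.2 A cross-validated procedure

The following procedure uses only the data and the numbers $M$ and $P\le n$. Take three disjoint subsamples of size $n_0=\lfloor n/3\rfloor$.

*Step 1: scores.* Let $(\widehat\lambda_k,\widehat e_k)$ be the eigenelements of $\widehat\Sigma=n_0^{-1}\sum T_i\otimes T_i$, computed on the first subsample. Let $\widehat k$ be the number of eigenvalues $\widehat\lambda_k\ge n^{-1/4}$, or $1$ if there are none. Put $z(t)=(\langle t,\widehat e_k\rangle)_{k\le\widehat k}$ and $\gamma=\bigotimes_{k\le\widehat k}\mathcal N(0,\widehat\lambda_k)$. We identify subsets of $\mathbb R^{\widehat k}$ with their preimages under $z$.

*Step 2: regions.* For $\theta>0$, cut every axis having $\widehat\lambda_k>\theta$ at the multiples of $\sqrt\theta$, and leave the other axes whole. Let $\Psi(\theta)$ be the sum of $\gamma(A)^{1/2}$ over the resulting boxes $A$. For $v\ge1$, let $\theta(v)$ be the smallest of the numbers $4^{-l}\widehat\lambda_1$, $0\le l\le n$, at which $\Psi\le v^{1/4}$.

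The partition $\mathcal A(v)$ consists of the $\lfloor v\rfloor-1$ boxes of largest $\gamma$-mass at level $\theta(v)$, together with the union of the others, which we call the remainder. If no axis is cut, as happens for $v=1$, there is one box and no remainder. The regions of the procedure are the elements of
$$\mathcal A=\mathcal A(P^{1/8})\ \text{ if }S>J,\qquad \mathcal A=\mathcal A(1)\ \text{ if }S\le J .$$

*Step 3: local bases.* On a box $A$, the law $\gamma(\cdot\mid A)$ is a product. For its $k$-th factor, take the orthonormal eigenfunctions of $\varphi\mapsto-\varphi''+z\varphi'/\widehat\lambda_k$, indexed from $0$ by increasing eigenvalue. On a whole axis these are Hermite polynomials. On an interval we impose Neumann conditions. Their products $\varphi_{A,\mathbf l}$, $\mathbf l\in\mathbb N_0^{\widehat k}$, form an orthonormal basis. We order the multi-indices $\mathbf l_1,\mathbf l_2,\dots$ by increasing value of
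$$\mathcal E(\mathbf l)=\sum_kl_k/\theta_k,\qquad\theta_k=\min(\theta,\widehat\lambda_k).$$

*Step 4: semi-metrics.* The first semi-metric $d_0(t,t')$ equals $0$ if $t$ and $t'$ lie in the same element of $\mathcal A(n^{1/4})$, and $1$ otherwise.

Let $L$ be the largest integer in $[1,n^{1/8}]$ with $1+(3n)^L\le M$. If there is none, the list stops at $d_0$. Otherwise fix a $(1/n)$-net of the unit ball of $\mathbb R^L$ with at most $(3n)^L$ points. For $\mathbf c$ in this net, define $s_{\mathbf c}$ on each box $A\in\mathcal A$ by truncating $\sum_{i\le L}c_i\varphi_{A,\mathbf l_i}$ to $[-1,1]$ and rounding it towards zero to a multiple of $n^{-1/8}$. On the remainder put $s_{\mathbf c}=0$. Then set
$$d_{\mathbf c}(t,t')=|s_{\mathbf c}(z(t))-s_{\mathbf c}(z(t'))|+1\{t\text{ and }t'\text{ lie in different regions}\}.$$

Each semi-metric is used in (2) on the second subsample, with $h=n^{-1/8}/2$ and any kernel supported in $[0,1]$ with $K(0)>0$. The resulting smoother averages over the curves at distance zero from $t$.

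*Step 5: cross-validation.* In each region $A\in\mathcal A$, minimize
$$\mathrm{CV}_A(j,\mathbf b)=n_0^{-1}\sum_i\big(Y_i-\widehat r_{j,\mathbf b}(\mathbf X_i,T_i)\big)^2\,1\{T_i\in A\}$$
over the list and over $\mathbf b\in n^{-1}\mathbb Z^p\cap[-1,1]^p$. The sum runs over the third subsample. This defines an $(M,P)$-procedure $\widehat r_{\mathrm{CV}}$.

## 4 Optimal rates of the selectors

### 4.1 Assumptions

The curve is centred, with Karhunen–Loève expansion $T=\sum_k\sqrt{\lambda_k}\,\xi_ke_k$ and $\lambda_1\ge\lambda_2\ge\dots>0$. For some $C_0\ge1$ and $a_0>1$, we assume the following.
$$\lambda_k\le C_0\lambda_{2k}\quad\text{and}\quad\lambda_l\le C_0(k/l)^{a_0}\lambda_k\qquad\text{for }1\le k\le l. \tag{3}$$
$$\text{The scores }\xi_k\text{ are independent, with densities bounded by }C_0. \tag{4}$$
$$\mathbf X\in[-1,1]^p,\text{ and }\varepsilon\sim\mathcal N(0,\sigma^2),\ \sigma>0,\text{ is independent of }(\mathbf X,T). \tag{5}$$
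For the upper bound we strengthen (4):
$$T\text{ is Gaussian}. \tag{6}$$
The parameter set is $\Theta=[-1,1]^p\times\mathcal M_\alpha$, where $0<\alpha\le1$ and
$$\mathcal M_\alpha=\{m:\ |m|\le1,\ |m(t)-m(t')|\le\|t-t'\|^\alpha\text{ for all }t,t'\in\mathcal H\}.$$

*Remark 1* Condition (3) holds when $\lambda_k\asymp k^{-a}\log^{a'}(k+1)$ with $a>1$. This covers Brownian motion, its integrals, fractional Brownian motion and the Brownian sheet. The dependence between $\mathbf X$ and $T$ is unrestricted. In particular, $\mathbf X$ may be a function of $T$, since the target $r$ is identified even when $\boldsymbol\beta$ is not. Smoothness is measured in the norm, and not in the semi-metric used for smoothing. Assuming the latter would suppose that a suitable semi-metric has already been found.

### 4.2 Optimal rates

Write $\lambda(x)=\lambda_{\lceil x\rceil}$ and, with the notation (1),
$$\rho_n(M,P)=\min\Big\{\lambda(N),\ \frac{\lambda(S+J)}{Q}\Big\}.$$
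The positive constants $c$ and $C$, and the meaning of "$n$ large", depend only on $\lambda_1,C_0,a_0,\alpha,p,\sigma$ and $W$.

The first theorem bounds the local error of an oracle who knows $m$ and picks the best candidate for the window. No condition is placed on the shape or the position of the window.

**Theorem 1** *Assume (3)–(5), and let $P\ge1$ and $1+\log M\le n$. There is a probability distribution $\pi$ on $\mathcal M_\alpha$ with the following property. For every $\boldsymbol\beta$, all fixed values of $(\mathbf X_i,T_i,\varepsilon_i)_{i\le n}$, every list of $M$ smoothers and every window with $EG(T)\ge1/(2P)$,*
$$\int\min_{j\le M}\ \inf_{\mathbf b\in\mathbb R^p}\mathrm{ISE}_G(\widehat r_{j,\mathbf b})\,d\pi(m)\ \ge\ c\,\rho_n(M,P)^\alpha .$$

**Theorem 2** *Under (3)–(5), we have $R_n^*\ge c\,(\lambda(N)/N)^\alpha$, and $R_n(M,P)\ge c\,\rho_n(M,P)^\alpha$ for all $M,P\ge1$.*

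**Theorem 3** *Under (3), (5) and (6), for $n$ large, all $M\ge1$ and all $1\le P\le n$,*
$$\sup_{(\boldsymbol\beta,m)\in\Theta}\mathrm{MISE}(\widehat r_{\mathrm{CV}})\le C\rho_n(M,P)^\alpha .$$
*Consequently $R_n(M,P)\asymp\rho_n(M,P)^\alpha$, uniformly in $M\ge1$ and $1\le P\le n$. Taking $M$ large gives $R_n^*\asymp(\lambda(N)/N)^\alpha$.*

The thresholds at which selection becomes useful follow.

**Corollary 1** *Assume (5), (6) and $\lambda_k\asymp k^{-a}$ with $a>1$. Let $M\ge3$ and $P$ depend on $n$. Then $R_n(1,1)\asymp(\log n)^{-a\alpha}$ and $R_n^*\asymp(\log n)^{-(a+1)\alpha}$. Moreover:*

(i) *If $\log M\le(\log n)^\tau$ and $P\le n^\tau$ for a fixed $\tau$, then $R_n(M,P)\asymp R_n(1,1)$.*

(ii) *$R_n(M,1)/R_n(1,1)\to0$ if and only if $\log\log M/(\log n)^{a/(a+1)}\to\infty$.*

(iii) *$R_n(M,n)/R_n(1,1)\to0$ if and only if $\log\log M/\log\log n\to\infty$.*

(iv) *For $P\le n$, $R_n(M,P)\asymp R_n^*$ if and only if $\log M\ge n^\tau$ for some $\tau>0$ and all large $n$.*

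## 5 Two examples

Both examples take $\alpha=1$. The orders given are consequences of Theorem 3, not of simulations.

### 5.1 Rough curves

Let $T$ be Brownian motion in $L^2[0,1]$, so that $a=2$. The small ball analysis gives the bound $(\log n)^{-1}$. Table 1 shows what the best choice of semi-metric achieves.

**Table 1** Order of $R_n(M,P)$ for Brownian motion

| Length of the list | Global ($P=1$) | Local ($P=n$) |
|---|---|---|
| $\log M\le(\log n)^\tau$ | $(\log n)^{-2}$ | $(\log n)^{-2}$ |
| $\log\log M\asymp(\log n)^b$, $0<b\le2/3$ | $(\log n)^{-2}$ | $(\log n)^{-2-b}\log\log n$ |
| $\log\log M\asymp(\log n)^b$, $2/3<b<1$ | $(\log n)^{-3b}$ | $(\log n)^{-2-b}\log\log n$ |
| $\log M\ge n^\tau$ | $(\log n)^{-3}$ | $(\log n)^{-3}$ |

The lists allowed by Aneiros-Pérez and Vieu (2011) belong to the first row. Local selection is better by an unbounded factor in the two middle rows.

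### 5.2 Smooth curves

Let $T$ be integrated Brownian motion, so that $a=4$. A single semi-metric gives $(\log n)^{-4}$, and the minimax order is $(\log n)^{-5}$. Global selection now needs $\log\log M\gg(\log n)^{4/5}$ to be useful, while the threshold for local selection is unchanged. At $\log\log M\asymp(\log n)^{4/5}$, the ratio of the global error to the local error has order $(\log n)^{4/5}/\log\log n$.

## 6 Concluding remarks

For the Gaussian designs considered here, the worst-case value of automatic selection is determined by the sample size, the length of the list and the number of regions. No choice of semi-metric gives polynomial rates over a Hölder class for the norm. Local selection is more powerful than global selection, but the difference in order appears only for lists much longer than a grid of bandwidths.

These are worst-case statements up to constants. Selection from a short list can still be very useful for operators with special structure, such as a single index. The procedure of Sect. 3.2 uses a validation sample rather than leave-one-out, and it is not computationally practical when the list is long. We do not claim that Theorem 2 is sharp for non-Gaussian curves, or for $P>n$ outside Corollary 1(i). For general moving windows, Theorem 1 bounds the error averaged over the window. This is the integrated analogue of the local criterion of Aneiros-Pérez and Vieu (2011), and it differs from the error at the centre of the window.

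## Appendix

### Notation

We write $|\cdot|$ and $y\cdot y'$ for the Euclidean norm and product, and $\mathrm{KL}$ for the Kullback–Leibler divergence. A variable $\zeta$ is *$s$-sub-Gaussian* if $E\exp(x\zeta)\le\exp(x^2s^2/2)$ for all real $x$. Besides Pinsker's inequality, Hoeffding's lemma and the chain rule for $\mathrm{KL}$, we use three standard facts (Boucheron et al. 2013, Chaps. 2, 4 and 5).

- (F1) If $g$ is a standard Gaussian vector and $F$ is $s$-Lipschitz, then $F(g)-EF(g)$ is $s$-sub-Gaussian.
- (F2) The expected maximum of $M$ variables, each $s$-sub-Gaussian, is at most $s\sqrt{2\log M}$.
- (F3) $E_\nu F\le\mathrm{KL}(\nu,\nu_0)+\log E_{\nu_0}\exp F$.

By (3), with $a_1=\log_2C_0$, we have for $1\le x\le y$ and $k\ge1$
$$c(x/y)^{a_1}\lambda(x)\le\lambda(y)\le C(x/y)\lambda(x),\qquad\sum_{l\le k}\log(\lambda_l/\lambda_k)\le Ck. \tag{7}$$
We abbreviate $\rho_n(M,P)$ to $\rho$. For fixed $\tau$ and $n$ large,
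$$J\le\tau\log N\ \text{ and }\ S\le\tau N\quad\Longrightarrow\quad\rho\ge c_\tau\lambda(N). \tag{8}$$
Indeed, if $S\ge\sqrt N$, then $Q$ is bounded and $\lambda(S+J)\ge c_\tau\lambda(N)$. If $S<\sqrt N$, then $\lambda(S+J)\ge c_\tau\sqrt N\lambda(N)$ and $Q\le1+\tau\log N$.

### Auxiliary results

A *density matrix* is a positive semidefinite matrix $\mathbf R$ of trace one. Its von Neumann entropy is $\mathrm{Ent}(\mathbf R)=-\operatorname{tr}(\mathbf R\log\mathbf R)$.

**Lemma 1** (Lieb and Ruskai 1973) *For a density matrix $\mathbf R_{12}$ on a tensor product of two finite-dimensional spaces, let $\mathbf R_1$ be its partial trace over the second factor. The map $\mathbf R_{12}\mapsto\mathrm{Ent}(\mathbf R_{12})-\mathrm{Ent}(\mathbf R_1)$ is concave.*

A *circular vector of order $B$* is a random unit vector $u=B^{-1/2}(\cos\vartheta_k,\sin\vartheta_k)_{k\le B}\in\mathbb R^{2B}$, where the $\vartheta_k$ are independent and uniform on $[0,2\pi]$. Hoeffding's lemma gives $E\exp(y\cdot u)\le\exp(|y|^2/(2B))$. Let $\mathbf H$ be symmetric with eigenvalues in $[0,1/4]$, and let $g$ be an independent standard Gaussian vector. Then
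$$E\exp(B\,u^T\mathbf Hu)=E\exp(\sqrt{2B}\,\mathbf H^{1/2}g\cdot u)\le E\exp(g^T\mathbf Hg)\le\exp(2\operatorname{tr}\mathbf H). \tag{9}$$

**Lemma 2** *Let $u_1,\dots,u_q$ be independent circular vectors of order $B$ under $\nu_0$, and let $\mathrm{KL}(\nu,\nu_0)\le S$. Put $U_*=u_1\otimes\dots\otimes u_q$ and $D=(2B)^{q/2}$. There is an orthogonal projection $\Pi$ such that*
$$E_\nu|U_*-\Pi U_*|^2\le\frac{10}{\log(2B)}+\frac{8S}{qB},\qquad E_\nu(y\cdot\Pi U_*)^2\le\frac{|y|^2}D\quad\text{for all }y .$$

*Proof of Lemma 2* Put $\ell=\log(2B)$. Consider first one unit vector $u$ whose law has divergence $x$ from the circular law. Let $\mathbf R=E(uu^T)$ and $\mathbf H=\log_+(2B\mathbf R)$. The eigenvalues of $\mathbf H$ lie in $[0,\ell]$, and $\operatorname{tr}\mathbf H\le2B$. Applying (F3) and (9) to $\mathbf H/(4\ell)$, we obtain
$$\ell-\mathrm{Ent}(\mathbf R)=\operatorname{tr}\big(\mathbf R\log(2B\mathbf R)\big)\le E(u^T\mathbf Hu)\le4+4\ell x/B. \tag{10}$$

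Now let $U_s=u_1\otimes\dots\otimes u_s$, with $U_0=1$. Put $\mathbf R_s=E_\nu(U_sU_s^T)$ and $\mathbf C_s=E_\nu(u_su_s^T\mid u_1,\dots,u_{s-1})$. Then
$$\mathbf R_s=E_\nu\big[(U_{s-1}U_{s-1}^T)\otimes\mathbf C_s\big].$$
At the matrix in brackets, the concave map of Lemma 1 takes the value $\mathrm{Ent}(\mathbf C_s)$. Jensen's inequality therefore gives
$$\mathrm{Ent}(\mathbf R_s)-\mathrm{Ent}(\mathbf R_{s-1})\ge E_\nu\mathrm{Ent}(\mathbf C_s).$$
We sum over $s$, apply (10) to each conditional law, and use the chain rule for $\mathrm{KL}$. This yields
$$q\ell-\mathrm{Ent}(\mathbf R_q)\le4q+4\ell S/B .$$

Let $\Pi$ project on the eigenvectors of $\mathbf R_q$ with eigenvalue at most $1/D$. The second claim is then immediate. The sum of the other eigenvalues is $\eta=E_\nu|U_*-\Pi U_*|^2$. The matrix $\mathbf R_q$ has $D^2$ eigenvalues $\mu$, and each satisfies $\mu\log(D^2\mu)\ge-D^{-2}$. Hence
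$$q\ell-\mathrm{Ent}(\mathbf R_q)=\sum\mu\log(D^2\mu)\ge\eta\,q\ell/2-1 .$$
The last two displays give the first claim. ∎

The next lemma requires nothing of the vectors $U_j$ beyond boundedness. This matters because a smoother may put most of its weight on a few sample curves.

**Lemma 3** *Let $D\ge1+\log M$. For $j\le M$, let $(V_j,U_j,\varsigma_j)$ be a random triple, with expectation denoted by $E'$. Assume that $V_j$ and $U_j$ lie in the unit ball of a common Euclidean space, that $|\varsigma_j|\le1$, and that $E'(y\cdot V_j)^2\le|y|^2/D$ for all $y$. Put*
$$F_j(g)=E'[\varsigma_j\sin(g\cdot V_j)\sin(g\cdot U_j)].$$
*For a standard Gaussian vector $g$,*
$$E\max_jF_j(g)\le\max_jE'|V_j\cdot U_j|+7\epsilon,\qquad\epsilon=\Big(\frac{1+\log M}D\Big)^{1/4}.$$

*Proof of Lemma 3* Put $D'=\epsilon^2D\le D$. Let $\Pi_j$ project on the eigenvectors of $E'(U_jU_j^T)$ with eigenvalue above $1/D'$. Its rank is at most $D'$. Define $\widetilde F_j$ like $F_j$, with $g$ replaced by $g-\Pi_jg$ in the first sine only. Then $|F_j-\widetilde F_j|\le|\Pi_jg|/\sqrt D$. By (F1) and (F2),
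$$E\max_j|F_j-\widetilde F_j|\le\big(\sqrt{D'}+\sqrt{2\log M}\big)/\sqrt D\le(1+\sqrt2)\epsilon .$$

Given $\Pi_jg$, the variable $\widetilde F_j$ is a Lipschitz function of the independent Gaussian vector $g-\Pi_jg$, with constant $D^{-1/2}+D'^{-1/2}\le2D'^{-1/2}$. Thus $\widetilde F_j-E(\widetilde F_j\mid\Pi_jg)$ is $2D'^{-1/2}$-sub-Gaussian. The expected maximum of these variables is at most $2\sqrt2\,\epsilon$.

It remains to bound the conditional means. For a centred Gaussian pair $(\zeta,\zeta')$ and a constant $x$,
$$\big|E\sin\zeta\,\sin(\zeta'+x)\big|=\tfrac12|\cos x|\,\big|\mathrm e^{-\operatorname{Var}(\zeta-\zeta')/2}-\mathrm e^{-\operatorname{Var}(\zeta+\zeta')/2}\big|\le|\operatorname{Cov}(\zeta,\zeta')| .$$
In our case the covariance is $(V_j-\Pi_jV_j)\cdot U_j$. Since $E'|\Pi_jV_j|^2\le D'/D=\epsilon^2$, we get
$$E(\widetilde F_j\mid\Pi_jg)\le E'|V_j\cdot U_j|+\epsilon .$$
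Adding the three bounds proves the lemma. ∎

The last three lemmas concern the procedure of Sect. 3.2. They assume (3), (6) and $n$ large. Let $\Sigma$ be the covariance operator of $T$, and let $\Omega=\{\|\widehat\Sigma-\Sigma\|_{\mathrm{HS}}\le n^{-3/8}\}$. Since $E\|\widehat\Sigma-\Sigma\|^2_{\mathrm{HS}}\le E\|T\|^4/n_0$, we have $\mathbb P(\Omega^c)\le Cn^{-1/4}$. For $m\in\mathcal M_\alpha$, put $m^\circ(z)=m(\sum_kz_k\widehat e_k)$.

**Lemma 4** *On $\Omega$, we have $\widehat\lambda_k\le2\lambda_k$ for $k\le\widehat k$. Moreover, every measurable $f:\mathbb R^{\widehat k}\to[-1,1]$ satisfies*
$$\int\big(m(t)-f(z(t))\big)^2d\mathbb P_T(t)\le2\int(m^\circ-f)^2d\gamma+Cn^{-c}.$$

*Proof of Lemma 4* The first claim follows from Weyl's inequality $|\widehat\lambda_k-\lambda_k|\le n^{-3/8}$.

Let $\Pi$ project on the orthogonal complement of $\widehat e_1,\dots,\widehat e_{\widehat k}$. The operator $\Pi\Sigma\Pi$ has norm at most $2n^{-1/4}$, and its $k$-th eigenvalue is at most $\lambda_k$. Its trace is therefore at most $\sum_k\min(\lambda_k,2n^{-1/4})\le Cn^{-c}$. The Hölder condition and Jensen's inequality give $\int(m-m^\circ\circ z)^2d\mathbb P_T\le Cn^{-c}$.

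Divide the $k$-th coordinate of $z(T)$ by $\widehat\lambda_k^{1/2}$. Given the first subsample, the result is a centred Gaussian vector whose covariance has eigenvalues $1+x_k$, with $\sum x_k^2\le n^{-1/4}$. The divergence of the law of $z(T)$ from $\gamma$ is thus
$$\tfrac12\sum_k\big(x_k-\log(1+x_k)\big)\le n^{-1/4}.$$
The total variation distance is then at most $n^{-1/8}$. As $(m^\circ-f)^2\le4$, the claim follows. ∎

**Lemma 5** *On $\Omega$, for $1\le v\le n$, we have $\theta(v)\le C\lambda(1+\log v)$. The remainder of $\mathcal A(v)$ has $\gamma$-mass at most $2v^{-1/2}$.*

*Proof of Lemma 5* On a cut axis $k$, put $x=(\theta/\widehat\lambda_k)^{1/2}<1$. The square roots of the masses of its intervals sum to at most
$$2\sqrt x\sum_{l\ge0}\mathrm e^{-l^2x^2/4}\le6(\widehat\lambda_k/\theta)^{1/4}.$$
If $\theta\ge2\lambda_k$, only axes of index less than $k$ are cut. By (7), we then have $\log\Psi(\theta)\le C_1(k-1)$ for some constant $C_1$.

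Take $k=1+\lfloor\log v/(4C_1)\rfloor$, so that $\Psi(\theta)\le v^{1/4}$ whenever $\theta\ge2\lambda_k$. Either $\widehat\lambda_1<2\lambda_k$, or one of the numbers $4^{-l}\widehat\lambda_1$, $l\le n$, lies in $[2\lambda_k,8\lambda_k)$. In both cases $\theta(v)\le8\lambda_k\le C\lambda(1+\log v)$.

The $i$-th heaviest box satisfies $\gamma(A)^{1/2}\le\Psi/i$. The remainder therefore has mass at most $\Psi^2/\lfloor v\rfloor\le2v^{-1/2}$. ∎

**Lemma 6** (a) *Let $A$ be a box at any level $\theta$, and let $x>0$. In $L^2(\gamma(\cdot\mid A))$, the distance from $m^\circ$ to the span of $\{\varphi_{A,\mathbf l}:\mathcal E(\mathbf l)<x\}$ is at most $2x^{-\alpha/2}$.*

(b) *Suppose that $\Omega$ holds and $J\ge2\log N$, and let $\theta$ be the level that defines $\mathcal A$. Then $L$ exists, and there is $x\ge cQ/\lambda(S+J)$ such that $\#\{\mathbf l:\mathcal E(\mathbf l)<x\}\le L$.*

*Proof of Lemma 6* (a) Let $\varphi_l$ and $\mu_l$ be the eigenfunctions and eigenvalues on axis $k$. On a whole axis, $\mu_l=l/\widehat\lambda_k$. On an interval of length $\sqrt\theta$ and for $l\ge1$, the nonzero function $y=\exp(-z^2/(4\widehat\lambda_k))\varphi_l'$ vanishes at both ends and solves
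$$-y''+\Big(\frac{z^2}{4\widehat\lambda_k^2}+\frac1{2\widehat\lambda_k}\Big)y=\mu_ly .$$
So $\mu_1<\dots<\mu_l$ are Dirichlet eigenvalues of an operator that dominates $-d^2/dz^2$, whence $\mu_l\ge\pi^2l^2/\theta$. In both cases $\mu_l\ge l/\theta_k$.

The functions $\varphi_l'/\sqrt{\mu_l}$, $l\ge1$, are orthonormal. Integration by parts and Bessel's inequality, applied in each variable, give for every Lipschitz $f$
$$\sum_{\mathbf l}\mathcal E(\mathbf l)\langle f,\varphi_{A,\mathbf l}\rangle^2\le\int|\nabla f|^2\,d\gamma(\cdot\mid A).$$
Put $\epsilon=x^{-1/2}$ and $f(z)=\inf_{z'}\{m^\circ(z')+\epsilon^{\alpha-1}|z-z'|\}$. This function is $\epsilon^{\alpha-1}$-Lipschitz and satisfies $0\le m^\circ-f\le\epsilon^\alpha$. By the last display, it lies within $\epsilon^\alpha$ of the span. This proves (a).

(b) Put $u=J/10$. We have $N\le\mathrm e^{J/2}$, $\log M\ge\mathrm e^{J-1}-1$ and $J\le N$. Hence $\lceil\mathrm e^u\rceil$ satisfies both conditions defining $L$ when $n$ is large, and $L\ge\mathrm e^u$. For every $s>0$,
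$$\log\#\{\mathbf l:\mathcal E(\mathbf l)<x\}\le\log\sum_{\mathbf l}\mathrm e^{s(x-\mathcal E(\mathbf l))}=sx-\sum_k\log(1-\mathrm e^{-s/\theta_k}). \tag{11}$$
It suffices to make the right side at most $u$.

Suppose first that $S>J$. Lemmas 4 and 5, with (7), give $\theta_k\le\bar\theta\min(1,S/k)$, where $\bar\theta=C\lambda(S)$. Take $\ell=\log(\mathrm e+8S/u)$, $s=\ell\bar\theta$ and $x=u/(2s)$. The last term of (11) is at most
$$2\sum_{k\ge1}\mathrm e^{-\ell\max(1,k/S)}\le4S\mathrm e^{-\ell}\le u/2 .$$
Since $S\le N+1$, we have $J\ge\log(\mathrm e+S/J)$, and so $Q\le2J/\log(\mathrm e+S/J)$. Together with $\lambda(S)\le C\lambda(S+J)$, this gives $x\ge cQ/\lambda(S+J)$.

Suppose next that $S\le J$. Take $s=2\lambda_{k_0}$ for an integer $k_0$, so that $s/\theta_k\ge\lambda_{k_0}/\lambda_k$. The indices $k\le k_0$ contribute at most $\sum_{k\le k_0}\log(1+\lambda_k/\lambda_{k_0})\le Ck_0$ to (11). The other indices contribute at most
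$$-\sum_{k\ge1}\log\big(1-\mathrm e^{-k/(C_0k_0)}\big)\le Ck_0 .$$
Thus (11) is at most $sx+C_2k_0$ for some constant $C_2$. Choose $k_0=\lfloor u/(2C_2)\rfloor$, which is positive for $n$ large, and $x=u/(2s)$. Since $Q\le2J$ and $k_0\ge c(S+J)$, we again have $x\ge cQ/\lambda(S+J)$. ∎

### Proof of Theorem 1

Let $\kappa\ge3$ be a large constant. In this proof and the next, $o(1)$ denotes a quantity that tends to zero as $\kappa\to\infty$, uniformly in $n$, $M$, $P$, the sample, the list and the window.

*The distribution $\pi$.* Set
$$q=\Big\lceil\frac{2J}{\log(\mathrm e+S/J)}\Big\rceil,\qquad B=\lceil\kappa(\mathrm e+S/q)\rceil,\qquad B_0=\lceil\kappa(N+S)\rceil,\qquad D=(2B)^{q/2}.$$
We have $q\le2Q$ and $q\le3J$. The second inequality gives $B\ge(\kappa/3)(\mathrm e+S/J)$. Consequently
$$D\ge(\kappa/3)^{1/2}\mathrm e^J,\qquad\kappa S\le qB\le C\kappa(S+J). \tag{12}$$
The condition $1+\log M\le n$ ensures that $\mathrm e^J\ge1+\log M$, so $(1+\log M)/D=o(1)$. Put
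$$\delta^2=\kappa^{-1}\min\{1,\ \lambda_{B_0},\ \lambda_{qB}/q\}.$$
By (7) and (12), $\delta^2\ge c_\kappa\rho$ for some $c_\kappa>0$.

Let $\Phi_k$ be the distribution function of $\xi_k$, and put $\vartheta_k(t)=2\pi\Phi_k(\langle t,e_k\rangle/\sqrt{\lambda_k})$. Let $I_0=\{1,\dots,B_0\}$, and let $I_s=\{(s-1)B+1,\dots,sB\}$ for $1\le s\le q$. Define
$$u_s(t)=|I_s|^{-1/2}(\cos\vartheta_k(t),\sin\vartheta_k(t))_{k\in I_s},\qquad U_*=u_1\otimes\dots\otimes u_q,\qquad U=u_0\otimes U_* .$$
By (4), each $u_s(T)$ is circular, and $u_1(T),\dots,u_q(T)$ are independent. The factor $u_0$ will separate a new curve from the sample curves, and $U_*$ will defeat the selection.

Let $g$ be a standard Gaussian vector in the space containing $U$. Let $Z=\sum_{k\le\max(B_0,qB)}Z_ke_k$, with independent standard Gaussian $Z_k$. Put
$$f_g(t)=\sin(g\cdot U(t)),\qquad\bar f_g(t)=E_Zf_g(t+\delta Z),\qquad m_g=\omega\bar f_g,\qquad\omega=\delta^\alpha/2 .$$
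The function $f_g$ is bounded by $1$ and depends only on the coordinates perturbed by $Z$. Pinsker's inequality for two Gaussian translates gives
$$|m_g(t)-m_g(t')|\le\delta^\alpha\min\{1,\|t-t'\|/\delta\}\le\|t-t'\|^\alpha .$$
Hence $m_g\in\mathcal M_\alpha$ for every $g$. We let $\pi$ be the law of $m_g$.

For numbers $x_s\in[-1,1]$ we have $1-\prod x_s\le\sum(1-x_s)$. It follows that $|U(t)-U(t')|^2\le\sum_s|u_s(t)-u_s(t')|^2$. Since each $\Phi_k$ is $C_0$-Lipschitz, for every $t$,
$$E_g(\bar f_g(t)-f_g(t))^2\le E_Z|U(t+\delta Z)-U(t)|^2\le C\delta^2\Big(\frac1{\lambda_{B_0}}+\frac q{\lambda_{qB}}\Big)=o(1). \tag{13}$$

*A test function.* Let $\nu$ be the law with density $G/EG(T)$ with respect to $\mathbb P_{\mathbf X,T}$. Its divergence from $\mathbb P_{\mathbf X,T}$ is at most $\log(2P)\le S$. Take $\Pi$ from Lemma 2, and put
$$V=u_0\otimes\Pi U_*,\qquad\psi_g(t)=\sin(g\cdot V(t)).$$
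By Lemma 2 and (12), $E_g\|\psi_g-f_g\|_\nu^2\le E_\nu|U-V|^2=o(1)$. Also $E_gf_g(t)^2=(1-\mathrm e^{-2})/2>0.43$. With (13), this gives
$$E_g\langle\bar f_g,\psi_g\rangle_\nu\ge0.43-o(1). \tag{14}$$

Decompose any vector $y$ into slices $y_l$ along the first tensor factor. Since $|u_0|=1$, the Cauchy–Schwarz inequality gives $(y\cdot V)^2\le\sum_l(y_l\cdot\Pi U_*)^2$. Lemma 2 then yields $E_\nu(y\cdot V)^2\le|y|^2/D$. The map $g\mapsto\psi_g$ is therefore odd and $D^{-1/2}$-Lipschitz into $L^2(\nu)$. By (F1),
$$\langle\varphi,\psi_g\rangle_\nu\ \text{ is }D^{-1/2}\text{-sub-Gaussian for each fixed }\varphi\text{ with }\|\varphi\|_\nu\le1. \tag{15}$$

*Decomposition of the error.* Write $\mathcal W_jf(t)=\sum_iw_i^j(t)f(T_i)$. Let $\mathcal B_j\subset L^2(\nu)$ be the space spanned by $\sum_iw_i^j(t)\varepsilon_i$ and by the $p$ coordinates of $\mathbf x-\sum_iw_i^j(t)\mathbf X_i$. This space does not depend on $g$. When $m=m_g$,
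$$\Delta:=(r-\widehat r_{j,\mathbf b})/\omega=\bar f_g-\mathcal W_j\bar f_g-\varphi\quad\text{for some }\varphi\in\mathcal B_j,$$
and so $\|\varphi\|_\nu\le\|\Delta\|_\nu+1+W$.

Let $\Gamma=\max_j\langle\mathcal W_j\bar f_g,\psi_g\rangle_\nu$. Let $\Xi\le1$ be the largest norm of the projections of $\psi_g$ on the spaces $\mathcal B_j$. From $\|\Delta\|_\nu\ge\langle\Delta,\psi_g\rangle_\nu$ we obtain
$$2\|\Delta\|_\nu\ge\langle\bar f_g,\psi_g\rangle_\nu-\Gamma-(1+W)\Xi. \tag{16}$$
The right side does not depend on $j$ or $\mathbf b$. Applying (15) and (F2) to orthonormal bases of the spaces $\mathcal B_j$, we get
$$E_g\Xi\le\{2(p+1)\log(2(p+1)M)/D\}^{1/2}=o(1).$$

*The term $\Gamma$.* Draw $T$ from $\nu$, and draw $Z$ independently. Put $V_j=V(T)$. With probability $|w_i^j(T)|/W$, put $U_j=U(T_i+\delta Z)$ and $\varsigma_j=\operatorname{sign}w_i^j(T)$. With the remaining probability, put $U_j=0$ and $\varsigma_j=0$. In the notation of Lemma 3, we then have $\Gamma=W\max_jF_j(g)$. For every $j$,
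$$|V_j\cdot U_j|\le\max_{i\le n}|u_0(T)\cdot u_0(T_i+\delta Z)|=:\zeta .$$
Fix $Z$. Applying (9) to $n$ matrices of rank one gives $E\exp(B_0\zeta^2/4)\le n\mathrm e^{1/2}$ under $\mathbb P_T$. By (F3),
$$E_\nu\zeta^2\le4(S+N+1/2)/B_0=o(1).$$
Lemma 3 now gives $E_g\Gamma\le o(1)$.

*Conclusion.* By (14) and (16), we can fix $\kappa$ so large that $E_g\inf_{j,\mathbf b}\|\Delta\|_\nu\ge1/5$. By Jensen's inequality, the integral in Theorem 1 is at least $\omega^2/25\ge c\rho^\alpha$. ∎

### Proof of Theorem 2

We first bound $R_n^*$, by a change of measure of the kind used by Xu and Raginsky (2017). Take $\boldsymbol\beta=0$, and use the preceding construction with $S=1$, $J=N$ and $G\equiv1$. Statements (12)–(15) do not involve the list, so they still hold. In particular $n/D=o(1)$, and $\delta^2\ge c_\kappa\lambda(N)/N$.

Let $\widehat r$ be any estimator. Truncating it to $[-\omega,\omega]$ does not increase its error, so we may assume that $\varphi=\widehat r/\omega$ is bounded by $1$. Compare the joint law of $g$ and the data with the law under which the data are generated independently of $g$, with $r=0$. The divergence is at most $n\omega^2/(2\sigma^2)\le n/(2\sigma^2)$. By (F3) and (15), for all $x>0$,
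$$xE\langle\varphi,\psi_g\rangle_\nu\le\frac n{2\sigma^2}+\frac{x^2}{2D}.$$
Hence $E\langle\varphi,\psi_g\rangle_\nu\le(n/(\sigma^2D))^{1/2}=o(1)$. By (14), $E\|\bar f_g-\varphi\|_\nu\ge0.4$ for $\kappa$ large. This proves $R_n^*\ge c(\lambda(N)/N)^\alpha$.

Now consider an $(M,P)$-procedure. If $1+\log M>n$, then $J=N$, and (7) gives
$$\rho\le\lambda(S+N)\log(\mathrm e+S/N)/N\le C\lambda(N)/N .$$
The claim then follows from $R_n(M,P)\ge R_n^*$.

If $1+\log M\le n$, fix the design and the errors, whose law does not depend on $m$. The regions of mass at least $1/(2P)$ have total mass at least $1/2$. Summing over these regions,
$$\mathrm{ISE}(\widehat r)\ge\sum_A\mathbb P_T(A)\inf_{j,\mathbf b}\mathrm{ISE}_{1_A}(\widehat r_{j,\mathbf b}).$$
We integrate with respect to $\pi$, apply Theorem 1 to each term, and then integrate over the design and the errors. The average of $\mathrm{MISE}(\widehat r)$ under $\pi$ is at least $c\rho^\alpha/2$. ∎

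### Proof of Theorem 3

*The validation step.* Every difference $\Delta=\widehat r_{j,\mathbf b}-r$ is bounded by $H=4p+2+\max|\varepsilon_i|$, where the maximum runs over the second subsample. We have $EH^2\le CN$. As $H$ is independent of $\Omega$, the event $\Omega^c$ contributes at most $CNn^{-1/4}$ to the MISE.

Condition on the first two subsamples. Up to a term free of $(j,\mathbf b)$, the criterion $\mathrm{CV}_A(j,\mathbf b)$ is the mean of $n_0$ independent copies of $(\Delta^2-2\varepsilon\Delta)1_A$. This variable has expectation $\int\Delta^21_A\,d\mathbb P_{\mathbf X,T}$, and it is $CH^2$-sub-Gaussian after centring.

The logarithm of the number of pairs $(j,\mathbf b)$ is at most $Cn^{1/8}N$, and there are at most $n^{1/8}$ regions. By (F2), the conditional expectation of $\mathrm{ISE}(\widehat r_{\mathrm{CV}})$ exceeds the error of the best region-by-region choice by at most
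$$CH^2n^{1/8}\big(n^{1/8}N/n\big)^{1/2}.$$
This excess has expectation at most $Cn^{-1/4}$. It remains to exhibit good choices on $\Omega$.

*Reduction to approximation.* Let $\mathbf b$ be a grid point within $1/n$ of $\boldsymbol\beta$ in each coordinate. We consider two choices of semi-metrics. The first uses $d_0$ in every region. The second uses $d_{\mathbf c_A}$ in region $A$, where $\mathbf c_A$ depends only on $m$ and on the first subsample.

In either case, $\widehat r-r$ differs by at most $2p/n$ from $\widetilde m-m$. Here $\widetilde m$ is the mean of the $m(T_i)+\varepsilon_i$ from the second subsample in each cell of a partition with at most $3n^{1/4}$ cells, and it is zero in empty cells. In the first case the partition is $\mathcal A(n^{1/4})$. In the second, it consists of the level sets of $s_{\mathbf c_A}$ within each region $A$.

Consider a cell of mass $x>0$ containing a binomial number $n'$ of curves. The mean squared difference between $\widetilde m$ and the average of $m$ on this cell is at most
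$$(1+\sigma^2)E\big(1\{n'>0\}/n'\big)+\mathbb P(n'=0)\le(3+2\sigma^2)/(n_0x).$$
We sum over the cells and use Pythagoras' theorem and Lemma 4. On $\Omega$, given the first subsample, the expected error of either choice is at most
$$C\int(m^\circ-f)^2d\gamma+Cn^{-c} \tag{17}$$
for every $f$ with values in $[-1,1]$ that is constant on the cells.

*The first choice.* Let $\theta=\theta(n^{1/4})$. By Lemma 5, $\theta\le C\lambda(N)$, and the remainder has mass at most $2n^{-1/8}$. Only $\mathbf l=0$ satisfies $\mathcal E(\mathbf l)<1/\theta$. Lemma 6(a) therefore shows that the variance of $m^\circ$ on each box is at most $4\theta^\alpha$. Hence (17) can be made at most $C\lambda(N)^\alpha+Cn^{-c}$. If $J<2\log N$, this is at most $C\rho^\alpha+Cn^{-c}$ by (8).

*The second choice.* Suppose that $J\ge2\log N$, and put $\rho'=\lambda(S+J)/Q$. On a box $A\in\mathcal A$, the first $L$ coefficients of $m^\circ$ form a vector in the unit ball. Let $\mathbf c_A$ be a nearest point of the net. On the remainder, take any point of the net. By Lemma 6,
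$$\int(m^\circ-s_{\mathbf c_A})^2d\gamma(\cdot\mid A)\le C\rho'^{\,\alpha}+Cn^{-1/4}.$$
There is a remainder only if $S>J$. In that case $Q\le2S$, and Lemma 5 and (7) bound its mass by
$$2P^{-1/16}\le C\mathrm e^{-S/16}\le C\{\lambda(2S)/(2S)\}^\alpha\le C\rho'^{\,\alpha}.$$
So (17) can be made at most $C\rho'^{\,\alpha}+Cn^{-c}$.

*Conclusion.* Taking the better choice gives $\mathrm{MISE}(\widehat r_{\mathrm{CV}})\le C\rho^\alpha+Cn^{-c}$, uniformly over $\Theta$. Since $P\le n$, (7) gives $\rho\ge c\lambda(N)/N\ge cN^{-a_1-1}$, so the second term is absorbed by the first. The two-sided statements follow from Theorem 2, because $\rho\asymp\lambda(N)/N$ when $J=N$. ∎

### Proof of Corollary 1

The orders of $R_n(1,1)$ and $R_n^*$ are given by Theorem 3. Part (i) follows from Theorem 2, from (8), and from $R_n(M,P)\le R_n(1,1)$.

For $P=1$ we have $Q\asymp J$, so $\rho\asymp\min\{N^{-a},J^{-a-1}\}$. This gives (ii).

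For $P=n$ we have $\rho\asymp N^{-a}/Q$. Moreover, $Q\to\infty$ if and only if $J/\log N\to\infty$. This gives (iii).

For $P\le n$ we have $\rho\ge cN^{-a}/J$, so the minimax order requires $J\asymp N$. Conversely, $J\asymp N$ implies $Q\asymp N$ and $\rho\asymp N^{-a-1}$. This gives (iv). ∎
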